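# Exactly Four Convergence Rates of SOS Relaxations for ReLU Network Verification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Azuma, Kim, and Yamashita sought structural conditions for the tightness of sums-of-squares (SOS) relaxations in ReLU network verification, and studied one-layer networks with a matching input-sharing graph. We determine the asymptotic behavior of the standard Putinar-type hierarchy for every ReLU network, of any depth, with a linear specification and a polytopal input set given by linear inequalities. Exactly four behaviors occur. The gap at order $\omega$ is eventually zero, lies between $(c/\omega)^{4\omega}$ and $(C/\omega)^{4\omega}$, is $e^{-\Theta(\omega)}$, or is $\Theta(\omega^{-2})$, with constants depending on the instance. Finitely many linear programs decide which case holds. No constraint qualification is needed, and the maximizers need not be isolated. The theorem holds for all feasible linear programs with complementarity constraints whose quadratic module is Archimedean. It also applies to the block-sparse relaxation formed from the connected components of any input-sharing graph. The factorial rate occurs with two hidden layers, but not with one hidden layer over a box. Finally, we show that the order-2 tightness theorem stated for matchings fails as stated, and give a necessary and sufficient condition for tightness at some order in that setting.

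**Keywords:** ReLU network verification; sums-of-squares relaxation; finite convergence; convergence rate; complementarity constraints.

**Mathematics Subject Classification:** 90C22; 90C23; 90C33; 68T07.

## 1 Introduction

Safety guarantees for a neural network rest on certified bounds for its output over a set of admissible inputs. Semidefinite relaxations provide such bounds [6, 18], and the SOS hierarchy [10] improves them as the relaxation order grows [13]. Two questions determine what higher orders can achieve: whether some order gives the exact bound, and how fast the gap closes when none does.

We consider a network with input $u$ in a polytope $\mathcal U$ and units
$$x_j=\operatorname{ReLU}(v_j),\qquad v_j\text{ an affine function of }u,x_1,\dots,x_{j-1}.$$
This allows any depth and skip connections. The verification problem is to compute the maximum $\gamma^*$ of an affine specification. The order-$\omega$ relaxation gives an upper bound $\gamma^{(\omega)}$, and we study the gap $\varepsilon_\omega=\gamma^{(\omega)}-\gamma^*$.

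Tightness of first-order relaxations was analyzed in special cases by Zhang [24] and by Azuma, Kim, and Yamashita [2]. Our starting point is their subsequent paper [1]. It states order-2 tightness for one-layer networks whose input-sharing graph is a matching with regular rank-one edges, under a condition on the objective. It leaves open forests, cycles, and higher shared rank.

The general theory does not settle these questions. Nie's finite convergence theorem [15] and its quantitative form [8] assume a constraint qualification and isolated optimizers. The constraint qualification fails wherever a pre-activation vanishes, and piecewise linear objectives often have whole faces of maximizers. Tightness of sparse hierarchies is characterized in [16] through the existence of certain polynomials, with no bound on their degrees. Worst-case rates for general constraints are studied in [4, 25]. Inverse-square lower bounds for univariate examples appear in [7, 22], and an exponential upper bound for trigonometric polynomials with nondegenerate minimizers appears in [3].

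We determine the rate of each individual instance. Extend every linear piece of the graph of the network to an affine subspace. A *local multiplier* at a point is a linear programming certificate of the bound $\gamma^*$ that is valid on all extended pieces through that point. Let $Z$ be the set of maximizers and $\overline Z$ the union of the affine hulls of its faces. The classification is as follows.

| Local multipliers | Gap $\varepsilon_\omega$ for large $\omega$ |
|---|---|
| exist on $\overline Z$ and can be chosen coherently | $0$ |
| exist on $\overline Z$, but not coherently | $(\Theta(1)/\omega)^{4\omega}$ |
| exist on $Z$, but not on all of $\overline Z$ | $e^{-\Theta(\omega)}$ |
| do not exist at some point of $Z$ | $\Theta(\omega^{-2})$ |

In particular, tightness depends on points of $\overline Z$ that are not feasible. An obstruction of this kind was used by Vargas [23] for Motzkin–Straus programs: an SOS coefficient determined along a segment of optimizers must stay nonnegative on the whole line.

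The main contributions are the following.

1. We prove the classification, with upper and lower bounds in every case (Theorem 5.4). It includes a decidable necessary and sufficient condition for tightness at some order.
2. We identify the factorial regime and its exponent $4$, which does not depend on the network. We are not aware of an earlier instance of the SOS hierarchy with this rate.
3. For one-layer networks over a box, with any input-sharing graph, we make the criterion explicit and show that the factorial regime is absent (Proposition 5.5).
4. We correct the main theorem of [1]. Changing only the output weights in the example of that paper gives an instance that satisfies all its hypotheses and is not tight at any order (Corollary 5.6 and Appendix A.1).

Section 2 formulates the problem and collects rules for certificates. Section 3 introduces the multiplier conditions. Section 4 proves the upper bounds. Section 5 proves the lower bounds and the main theorem, and then returns to one-layer networks. Section 6 concludes, and Appendix A realizes all four cases.

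## 2 Problem Formulation and SOS Relaxations

### 2.1 Semialgebraic formulation

The relation $x_j=\operatorname{ReLU}(v_j)$ is written as
$$x_j\ge0,\qquad x_j-v_j\ge0,\qquad x_j(x_j-v_j)=0.$$
Verification is therefore a linear program with complementarity constraints:
$$\gamma^*=\max\{y(z)\mid z\in K\},\qquad K=\{z\in P\mid a_j(z)b_j(z)=0\ (j=1,\dots,s)\}.\tag{2.1}$$
Here $y$ is affine and $s\ge1$. The polyhedron $P\subset\mathbb R^n$ is given by affine inequalities $g_1,\dots,g_m\ge0$ and possibly affine equations. Each $a_j$ and $b_j$ is one of the $g_i$. We write $h$ for the list of all equality constraints and put
$$g_0=1,\qquad f=\gamma^*-y,\qquad Z=\{z\in K\mid f(z)=0\}.$$

### 2.2 The SOS hierarchy

Let $\mathcal Q$ be the set of polynomials $\sum_{i=0}^m\sigma_ig_i+\sum_r\tau_rh_r$ with $\sigma_i$ SOS and $\tau_r$ arbitrary. The *degree* of such a certificate is the largest degree of its terms. Let $\mathcal Q_\omega$ consist of the polynomials with a certificate of degree at most $2\omega$. Then
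$$\varepsilon_\omega=\inf\{\varepsilon\mid f+\varepsilon\in\mathcal Q_\omega\}.$$
The relaxation is *tight* if $\varepsilon_\omega=0$. We do not require the infimum to be attained.

We assume throughout that $K\ne\emptyset$ and that $\mathcal Q$ is Archimedean, that is, $R-|z|^2\in\mathcal Q$ for some $R$. Putinar's theorem [17] then states that every polynomial that is positive on $K$ belongs to $\mathcal Q$.

Networks always satisfy the Archimedean assumption. Farkas' lemma gives $R\pm u_k\in\mathcal Q$, hence $R^2-u_k^2\in\mathcal Q$. The identity $v_j^2-x_j^2=(x_j-v_j)^2-2x_j(x_j-v_j)$ then propagates bounds through the layers.

After rescaling $z$, $f$, and the $g_i$, we may assume that
$$1-z_k^2\in\mathcal Q\quad(k=1,\dots,n),\qquad f<1\ \text{ and }\ g_1,\dots,g_m<1\ \text{ on }K.$$
Constants $c,C>0$ and constants in $O(\cdot)$ may depend on the instance and may change from line to line.

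### 2.3 Elementary rules for certificates

Let $I(X)$ denote the ideal of real polynomials vanishing on $X$, and put $I=I(K)$ and $J=I(Z)$. We write
$$p\succeq_d0\quad\text{if}\quad p\equiv\sum_{i=0}^m\sigma_ig_i\pmod I\ \text{ with }\sigma_i\text{ SOS and }\deg(\sigma_ig_i)\le d.$$
We omit $d$ when its value does not matter. Multiplying by an SOS polynomial adds the degree of that polynomial to $d$.

For a power series $w=\sum w_\alpha z^\alpha$, let $\|w\|_r=\sum|w_\alpha|r^{|\alpha|}$. This norm is submultiplicative.

**Lemma 2.1 (degree rules).** Let $p,q$ be polynomials of degree at most $k$.

(a) Suppose $\alpha<\beta$, $p-\alpha\succeq_d0$, and $\beta-p\succeq_d0$. If a univariate polynomial $\phi$ is nonnegative on $[\alpha,\beta]$, then $\phi(p)\succeq_{d+k(\deg\phi+1)}0$.

(b) If $\alpha\pm p\succeq_d0$ and $\beta\pm q\succeq_d0$ with $\alpha,\beta>0$, then $\alpha\beta\pm pq\succeq_{d+2k}0$.

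(c) If $w$ is a polynomial with $\|w\|_1\le1$, then $p^2+q^2+2pqw$ has a certificate in $\mathcal Q$ of degree at most $\deg w+2k+C$.

*Proof.* (a) The Markov–Lukács theorem and the identity
$$(\beta-\alpha)(t-\alpha)(\beta-t)=(t-\alpha)^2(\beta-t)+(\beta-t)^2(t-\alpha)$$
give $\phi=\sigma+(t-\alpha)\sigma'+(\beta-t)\sigma''$ with SOS coefficients and terms of degree at most $\deg\phi+1$. Substitute $t=p$.

(b) The same identity certifies $\alpha^2-p^2$ and $\beta^2-q^2$ in degree $d+2k$. Now use
$$2\alpha\beta(\alpha\beta\pm pq)=(\beta p\pm\alpha q)^2+\beta^2(\alpha^2-p^2)+\alpha^2(\beta^2-q^2).$$

(c) The polynomial $w$ is a convex combination of terms $\pm z^\mu z^\nu$ with $|\mu|,|\nu|\le(\deg w+1)/2$. For each term,
$$p^2+q^2\pm2pqz^\mu z^\nu=(pz^\mu\pm qz^\nu)^2+p^2(1-z^{2\mu})+q^2(1-z^{2\nu}).$$
Finally, $1-z^{2\mu}$ telescopes into terms $z^{2\mu'}(1-z_k^2)$ with $|\mu'|<|\mu|$. ∎

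For odd $k$, the polynomial $S_k(t)=1+t+\dots+t^{k-1}$ is positive on $\mathbb R$, hence SOS. We will use the identity
$$W\,S_k(1-W)=1-(1-W)^k.\tag{2.2}$$

## 3 Affine Pieces, Local Multipliers, and Coherence

This section defines the three conditions that separate the four cases. It then shows that working modulo $I$ costs only a constant number of relaxation orders.

### 3.1 Cells, pieces, and the extended optimal set

Setting one factor of each product $a_jb_j$ to zero gives a face of $P$ contained in $K$, and these faces cover $K$. The maximal ones are called *cells*, and their affine hulls are called *pieces*. The cell of a piece $A$ is $A\cap P$, and every polynomial in $I$ vanishes on every piece. For a network with a full-dimensional input set, the cells are the graphs of the network over its full-dimensional activation regions.

An *optimal face* is a nonempty intersection $F$ of a cell with $Z$. Define
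$$\overline Z=\bigcup_F\operatorname{aff}F,\qquad V_i=\bigcup\{A\mid A\text{ is a piece and }g_i\not\equiv0\text{ on }A\}.$$
Thus $\overline Z$ is the Zariski closure of $Z$, and $J=I(\overline Z)$.

### 3.2 The multiplier conditions

**Definition 3.1 (local multipliers).** For $z\in\overline Z$, let
$$\Lambda(z)=\Bigl\{\lambda\in\mathbb R^m_{\ge0}\ \Big|\ f=\sum_{i=1}^m\lambda_ig_i\ \text{ on every piece containing }z\Bigr\}.$$

We consider three conditions, each of which implies the preceding one.

- **(C1)** $\Lambda(z)\neq\emptyset$ for every $z\in Z$.
- **(C2)** $\Lambda(z)\neq\emptyset$ for every $z\in\overline Z$.
- **(C3)** There is a choice $\lambda(z)\in\Lambda(z)$, $z\in\overline Z$, such that each $\lambda_i$ is constant on every connected component of $\overline Z\cap V_i$. We call such a choice *coherent*.

Condition (C1) is a version of strong stationarity [20] that involves only the pieces that actually occur.

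**Proposition 3.2 (linear programming tests).** Each of (C1)–(C3) can be decided by finitely many linear programs.

*Proof.* The cells, the value $\gamma^*$, and the optimal faces are found by enumerating the choices of factors. For (C1), take each family of pieces whose intersection meets $Z$, and test whether $f=\sum\lambda_ig_i$ holds on that family for some $\lambda\ge0$. For (C2), replace $Z$ by $\overline Z$.

For (C3), introduce an unknown $\lambda_{i,D}\ge0$ for each component $D$ of $\overline Z\cap V_i$. Consider a piece $A$ and an optimal face $F$ with $X=A\cap\operatorname{aff}F\ne\emptyset$. If $g_i\not\equiv0$ on $A$, then the affine space $X$ lies in a single component $D_i(X)$ of $\overline Z\cap V_i$. The value $\lambda_i(z)$ is irrelevant when $z\notin V_i$, because $g_i$ then vanishes on all pieces through $z$. Hence (C3) is equivalent to the feasibility of
$$f=\sum_{i\ge1:\ g_i\not\equiv0\text{ on }A}\lambda_{i,D_i(X)}\,g_i\quad\text{on }A,\qquad\text{for all such pairs }(A,F).\tag{3.1}$$
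This is a finite linear system. ∎

The number and size of these programs may be exponential in the size of the network.

### 3.3 Vanishing ideals

**Lemma 3.3 (powers of vanishing ideals).** There is an integer $N\ge1$ such that $I^N\subset\mathcal Q$ and $J^N\subset\mathcal Q+(f^2)$.

*Proof.* Let $\mathcal Q'$ be $\mathcal Q$ or $\mathcal Q+(f^2)$, and let $Y$ be $K$ or $Z$, respectively. The set $\mathfrak s=\mathcal Q'\cap-\mathcal Q'$ is an ideal. It suffices to show that every prime $\mathfrak p$ minimal over $\mathfrak s$ contains $I(Y)$.

We use a standard fact [12]: if $p,q\in\mathcal Q'$ and $p+q\in\mathfrak p$, then $p,q\in\mathfrak p$. Indeed, minimality gives $w\notin\mathfrak p$ and an odd $k$ with $w^2(p+q)^k\in\mathfrak s$. Every term of the binomial expansion lies in $\mathcal Q'$, and therefore in $\mathfrak s$. In particular, $w^2p^k$ and $w^2q^k$ lie in $\mathfrak p$.

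Let $L$ be the space of affine polynomials in $\mathfrak p$. Its zero set $E$ is nonempty because $1\notin L$. The space $L$ contains the affine equality constraints and one factor of each $a_jb_j$. In the second case it also contains $f$. Hence $E\cap P\subset Y$.

By the fact above, no nontrivial nonnegative combination of $1$ and the $g_i\notin L$ lies in $L$. Motzkin's transposition theorem gives a point of $E$ at which all these $g_i$ are positive. Thus $E\cap P$ has nonempty interior in $E$, and $I(Y)\subset I(E)\subset\mathfrak p$. ∎

The next proof uses a device of Nie [14].

**Proposition 3.4 (return to the original constraints).** There is a constant $d_0$ such that $f+\varepsilon\succeq_d0$ implies $\varepsilon_\omega\le\varepsilon$ whenever $2\omega\ge d+d_0$.

*Proof.* Fix a Gröbner basis of $I$ for a graded order. The difference between $f+\varepsilon$ and its representation modulo $I$ is a sum of terms $qw$, with $q$ in this basis and $\deg w\le d$. It suffices to certify $\delta^2+qw$ in $\mathcal Q$, in degree $d+C$, for every $\delta>0$. By scaling we may assume $\|w\|_1\le1$.

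For large $M$, the univariate polynomial $\delta^4-t^2+Mt^{2N}$ is SOS. Since $-q^{2N}\in\mathcal Q$, the polynomial $\delta^4-q^2$ has a certificate whose degree does not depend on $\delta$. Lemma 2.1(c) certifies $q^2/\delta^2+\delta^2+2qw$. Adding $(\delta^4-q^2)/\delta^2$ gives $2(\delta^2+qw)$. ∎

## 4 Assembly of Certificates and Upper Bounds

### 4.1 An inverse-square bound for every instance

Define the polynomial $\kappa_\nu$ of degree $\nu\ge1$ by
$$\kappa_\nu(\sin^2\theta)=\frac{\sin((2\nu+1)\theta)}{(2\nu+1)\sin\theta}.$$
Then $\kappa_\nu(0)=1$, and
$$|\kappa_\nu(t)|\le1,\quad t\kappa_\nu(t)^2\le\nu^{-2}\ \text{ on }[0,1];\qquad 1\le\kappa_\nu(t)\le4\ \text{ on }[-\nu^{-2},0].\tag{4.1}$$
For the last bound, put $t=-\sinh^2\theta$ with $0\le\theta\le1/\nu$ and use $\sinh(3)/3<4$.

**Lemma 4.1 (approximate branching).** For every $\nu\ge1$ there is a polynomial $U$ of degree $O(\nu)$ such that
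$$\tfrac1{128}\pm U\succeq_{O(\nu)}0,\qquad f(1-U)+C_1\nu^{-2}\succeq_{O(\nu)}0,$$
where $C_1$ does not depend on $\nu$.

*Proof.* For $B\subset\{1,\dots,s\}$, consider the face of $P$ on which $a_j=0$ for $j\in B$ and $b_j=0$ for $j\notin B$. Since $f\ge0$ there, Farkas' lemma gives a constant $M$ with
$$f+M\sum_{j\in B}a_j+M\sum_{j\notin B}b_j\succeq0.\tag{4.2}$$
If the face is empty, obtain (4.2) by adding the Farkas representation of $-1$ to $f+1\succeq0$.

Multiply (4.2) by $\prod_{j\in B}\kappa_\nu(a_j)^2\prod_{j\notin B}(1-\kappa_\nu(a_j))^2$. The terms containing $b_j$ lie in $I$, because $a_j$ divides $1-\kappa_\nu(a_j)$. Put $w_j=\kappa_\nu(a_j)^2+(1-\kappa_\nu(a_j))^2$. Summing over $B$ gives
$$f\prod_jw_j+M\sum_ja_j\kappa_\nu(a_j)^2\prod_{l\ne j}w_l\succeq_{O(\nu)}0.$$

Lemma 2.1(a) certifies $\frac12\le w_j\le5$ and $a_j\kappa_\nu(a_j)^2\le\nu^{-2}$ in degree $O(\nu)$. Each $w_j$ is SOS, so these bounds can be applied to a product one factor at a time. For $W=5^{-s}\prod_jw_j$, we obtain certificates of degree $O(\nu)$ for
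$$10^{-s}\le W\le1,\qquad fW+C\nu^{-2}\ge0.$$
Fix an odd $k$ with $(1-10^{-s})^k\le1/128$, and set $U=(1-W)^k$. Multiply the last certificate by $S_k(1-W)$ and use (2.2). Lemma 2.1(a) certifies both $S_k(1-W)\le k$ and the bounds on $U$. ∎

We remove the factor $1-U$ by an iteration whose degree costs form a geometric series.

**Proposition 4.2.** For every instance, $\varepsilon_\omega=O(\omega^{-2})$.

*Proof.* Suppose that $f+\nu^{-2}\succeq_d0$ and $1-f\succeq_d0$, and put $k=\kappa_\nu(f)$. By (4.1) and Lemma 2.1(a) on $[-\nu^{-2},1]$, the polynomials
$$f(1-k^2),\qquad16-k^2,\qquad16\nu^{-2}\pm fk^2$$
have certificates of degree $d+O(\nu)$.

Take $U$ from Lemma 4.1 with parameter $L\nu$, where $L$ is a fixed integer with $L^2\ge128C_1$. Write
$$f=f(1-k^2)+k^2f(1-U)+(fk^2)U.$$
The second term is certified to be at least $-16C_1(L\nu)^{-2}\ge-\nu^{-2}/8$. By Lemma 2.1(b), the third is certified to be at least $-\nu^{-2}/8$. Therefore
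$$f+(2\nu)^{-2}\succeq_{d+O(\nu)}0.$$
Starting from $\nu=1$, we obtain $f+4^{-j}\succeq_{O(2^j)}0$ for all $j$. Apply Proposition 3.4. ∎

### 4.2 Geometric convergence under (C1)

Fix a finite set $\mathcal L$ of affine functions that contains defining equations for every piece and every $\operatorname{aff}F$. For $z\in\mathbb R^n$, put
$$q_z=\prod_{\ell\in\mathcal L,\ \ell(z)\ne0}\ell.$$
There are finitely many distinct polynomials $q_z$. Each satisfies $q_z(z)\ne0$ and vanishes on every piece and every $\operatorname{aff}F$ that misses $z$. If $\lambda\in\Lambda(z)$, then $q_z(f-\sum\lambda_ig_i)\in I$. Consequently,
$$q_z^2f\succeq0\quad\text{if }z\in\overline Z\text{ and }\Lambda(z)\neq\emptyset,\qquad\qquad q_z\in J\quad\text{if }z\notin\overline Z.\tag{4.3}$$

**Proposition 4.3.** If (C1) holds, then $\varepsilon_\omega\le e^{-c\omega}$ for large $\omega$.

*Proof.* Let $W$ be a positive multiple of $f+\sum q_z^2$, where the sum runs over the distinct $q_z$ with $z\in Z$. Choose the multiple so that $0<W<1$ on $K$. By (4.3), $fW\succeq0$.

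Putinar's theorem gives $1\pm f\succeq0$ and $\theta\pm(1-W)\succeq0$ for some $\theta<1$. For odd $k$,
$$f=fW\,S_k(1-W)+f(1-W)^k.$$
Lemma 2.1(a) and (b) give $f+\theta^k\succeq_{O(k)}0$. Apply Proposition 3.4. ∎

### 4.3 Finite convergence under (C3)

The next lemma is a quantitative form of the passage from certificates modulo $f^2$ to exact certificates, which underlies Scheiderer's local-global principle [12, 21]. The error enters quadratically, which is needed for the exponent $4$.

**Lemma 4.4 (absorption).** Suppose that $f=p+f^2w+fe$, where $p\succeq_d0$, $\deg w\le d$, $\deg e\le d$, and $\|w\|_1\le B$. Then
$$f+C\|e\|_1^2\succeq_{d+C}0,$$
where $C$ depends only on $B$ and the instance.

*Proof.* Fix an even integer $k\ge B+1$. Put $G=(1-f)^k$ and $H=\sum_{j<k}(1-f)^j$. Since $1=G+fH$,
$$f=Gp+f^2(H-BG)+f^2G(B+w)+fGe.$$
On $K$ we have $H\ge1+(k-1)G$. Hence the fixed polynomial $H-BG-\frac12$ belongs to $\mathcal Q$. The polynomial $G$ is a square, and $B+w\succeq_{d+C}0$ by Lemma 2.1(c). Thus
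$$f-\tfrac12f^2-fGe\succeq_{d+C}0.$$
With $\delta=\|Ge\|_1\le C\|e\|_1$, Lemma 2.1(c) also gives $\frac12f^2+fGe+\frac12\delta^2\succeq_{d+C}0$. Add the two certificates. ∎

**Proposition 4.5.** If (C3) holds, then $\varepsilon_\omega=0$ for large $\omega$.

*Proof.* For a finite union $X$ of real affine spaces, let $X_{\mathbb C}$ be the union of their complexifications. This is the complex zero set of $I(X)$. We have $(X\cap Y)_{\mathbb C}=X_{\mathbb C}\cap Y_{\mathbb C}$, and $\zeta\in X_{\mathbb C}$ implies $\operatorname{Re}\zeta\in X$.

Fix a coherent choice $\lambda$, and take $N$ from Lemma 3.3. For each $i$, let $D$ range over the components of $\overline Z\cap V_i$. By the Nullstellensatz, the ideals $I(D)$ are pairwise comaximal, and
$$\prod_DI(D)^M\subset J^N+I(V_i)\tag{4.4}$$
for large $M$. The Chinese remainder theorem gives a real polynomial $\rho_i$ with $\rho_i\equiv\sqrt{\lambda_{i,D}}$ modulo $I(D)^M$ for each $D$. We claim that
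$$f-\sum_{i=1}^m\rho_i^2g_i\in J^N+I.\tag{4.5}$$

Call a polynomial $p$ *negligible at* $\zeta\in\mathbb C^n$ if $wp\in J^N+I$ for some real polynomial $w$ with $w(\zeta)\ne0$. These polynomials form an ideal. By the Nullstellensatz, it suffices to show that the left side of (4.5) is negligible at every $\zeta$. If $\zeta\notin\overline Z_{\mathbb C}$, every polynomial is negligible.

Let $\zeta\in\overline Z_{\mathbb C}$ and $z=\operatorname{Re}\zeta$. Let $\mathcal B$ be the family of pieces $A$ with $\zeta\in A_{\mathbb C}$. All of them contain $z$. A polynomial that vanishes on these pieces is negligible, since we may multiply it by an affine equation of each other piece that is nonzero at $\zeta$. In particular, $f-\sum\lambda_i(z)g_i$ is negligible.

It remains to treat $(\rho_i^2-\lambda_i(z))g_i$. If $g_i$ vanishes on all pieces in $\mathcal B$, this term is negligible. Otherwise $\zeta\in D_{\mathbb C}$, where $D$ is the component of $\overline Z\cap V_i$ containing $z$. The ideal of every other component then contains a polynomial that is nonzero at $\zeta$. The term is therefore negligible by (4.4) and the inclusion $g_iI(V_i)\subset I$. This proves (4.5).

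Lemma 3.3 now gives $f=p+f^2w$ with $p\succeq0$. Lemma 4.4 with $e=0$ gives $f\succeq0$, and Proposition 3.4 finishes the proof. ∎

### 4.4 Factorial convergence under (C2)

Under (C2), different local multipliers must be joined along the unbounded set $\overline Z$. We first join them with entire functions and then truncate.

Let $\mathcal E$ be the algebra of real power series $\phi$ satisfying $\|\phi\|_r\le Ce^{Cr}$ for some $C$ and all $r>0$. It contains the polynomials, and it contains $\sin\ell$, $\cos\ell$, and $(\sin\ell)/\ell$ for every affine $\ell$.

**Lemma 4.6 (an entire partition of unity).** For every $N\ge1$ there is a finite identity
$$1=\sum_l\phi_l^2\,q_{z_l}^{2N}\qquad\text{with }\phi_l\in\mathcal E,\ z_l\in\mathbb R^n.$$

*Proof.* First let $\ell_0,\dots,\ell_k$ be affine functions with no common zero. There are scalar multiples $\theta_j$ of $\ell_j$ with $\sum\theta_j=\pi/2$.

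For the moment, regard $\theta_1,\dots,\theta_k$ as independent angles, with $\theta_0=\pi/2-\sum_{j\ge1}\theta_j$. Expanding $1=\sin(\sum\theta_j)$ shows that the $\sin\theta_j$ generate the unit ideal in the ring of trigonometric polynomials. So do the powers $s_j=\sin^{2N}\theta_j$, and we write $1=\sum\beta_js_j$.

The average $S$ of the $s_j$ satisfies $0<S\le1$ on the torus. As in the basic lemma of [9], we modify the coefficients to make them positive:
$$\tau_j=\frac1{k+1}\sum_{i<M}(1-S)^i+\beta_j(1-S)^M.$$
Then $\sum\tau_js_j=1$, and every $\tau_j$ is positive on the torus for large $M$. Putinar's theorem for the equations $\cos^2\theta_j+\sin^2\theta_j=1$ shows that $\tau_j$ is a sum of squares of trigonometric polynomials. Now substitute the affine functions for the angles and factor $\ell_j$ out of $\sin\theta_j$. This gives
$$1=\sum_j\tilde\tau_j\,\ell_j^{2N},\qquad\tilde\tau_j\text{ a sum of squares in }\mathcal E.\tag{4.6}$$

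Multiply the identities (4.6) over all subsets of $\mathcal L$ with no common zero, and expand. Each term selects one member from every such subset. The members of $\mathcal L$ that are never selected must therefore have a common zero $z$. Every $\ell\in\mathcal L$ with $\ell(z)\ne0$ has been selected, so the term is $q_z^{2N}$ times a sum of squares in $\mathcal E$. ∎

Truncating each $\phi_l$ at degree $k$ would give an error bound of $(C/k)^k$. The next lemma doubles the exponent, using a high-degree perturbation of the kind introduced by Lasserre and Netzer [11].

**Lemma 4.7 (truncation).** Suppose $1=\sum_l\phi_l^2p_l^2$ is a finite sum with $\phi_l\in\mathcal E$ and polynomials $p_l$. For large $k$ there are SOS polynomials $\tau_l$ of degree at most $2k$ such that
$$\|\tau_l\|_1\le C,\qquad\Bigl\|1-\sum_l\tau_lp_l^2\Bigr\|_1\le(C/k)^{2k}.$$

*Proof.* Put $\eta=e^{-k}$ and $\Pi=\sum p_l^2$. For large $k$ we have $\eta\|\Pi\|_k\le\frac12$. The binomial series then defines $\psi_l=\phi_l\sqrt{1-\eta\Pi}$, with $\|\psi_l\|_r\le2\|\phi_l\|_r$ for $r\le k$. Moreover,
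$$1=\sum_l(\eta+\psi_l^2)\,p_l^2.\tag{4.7}$$

Let $T_d$ denote Taylor truncation at degree $d$, and put $e_l=T_{2k}(\psi_l^2)-(T_k\psi_l)^2$. All monomials of $e_l$ have degree in $(k,2k]$. For some constant $C_2>0$,
$$\|e_l\|_k\le2\|\psi_l\|_k^2\le e^{C_2k}.$$
With $a=e^{-C_2-1}$, it follows that $\|e_l\|_{ak}\le a^ke^{C_2k}=\eta$.

Let $\Omega=\sum_{j=1}^n(z_j/(ak))^{2k}$. By Hurwitz's SOS form of the arithmetic-geometric mean inequality [19], the polynomial $1+\Omega\pm(z/(ak))^\alpha$ is SOS whenever $|\alpha|\le2k$. Hence $\eta(1+\Omega)+e_l$ is SOS, and so is
$$\tau_l=(T_k\psi_l)^2+\eta(1+\Omega)+e_l=\eta+T_{2k}(\psi_l^2)+\eta\Omega.$$
Finally,
$$\|\tau_l-\eta-\psi_l^2\|_1\le k^{-2k}e^{C_2k}+n(ak)^{-2k}.$$
Both estimates follow from this bound, (4.7), and $\|\psi_l\|_1\le2\|\phi_l\|_1$. ∎

**Proposition 4.8.** If (C2) holds, then $\varepsilon_\omega\le(C/\omega)^{4\omega}$ for large $\omega$.

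*Proof.* Take $N$ from Lemma 3.3, and put $p_l=q_{z_l}^N$ in Lemma 4.6. By (4.3) and Lemma 3.3, there are fixed polynomials $r_l\succeq0$ and $w_l$ with
$$p_l^2f=r_l+f^2w_l.$$
Take $\tau_l$ from Lemma 4.7 and put $e=1-\sum\tau_lp_l^2$. Then
$$f=\sum_l\tau_lr_l+f^2\sum_l\tau_lw_l+fe,$$
and $\|\sum\tau_lw_l\|_1$ is bounded independently of $k$. Lemma 4.4 gives $f+(C/k)^{4k}\succeq_{2k+C}0$.

Apply Proposition 3.4 with $k=\omega-k_0$ for a fixed $k_0$. The shift changes the bound by a factor $e^{O(\omega)}$, which is absorbed into $C$. ∎

## 5 Lower Bounds and the Main Theorem

We now show that the coefficients of an accurate certificate are approximate local multipliers. In Sections 5.1 and 5.2, suppose that $f+\varepsilon\in\mathcal Q_\omega$ with $0<\varepsilon\le1$. On every piece,
$$f+\varepsilon=\sum_{i=0}^m\sigma_ig_i,\qquad\sigma_i=|\varphi_i|^2,\tag{5.1}$$
where $\varphi_i$ is a vector of polynomials of degree at most $\omega$. All constants are independent of this certificate.

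We use the classical inequalities of Chebyshev, Markov, and Bernstein [5]. If $\deg\chi\le d$ and $|\chi|\le1$ on $[-1,1]$, then
$$|\chi(t)|\le(2|t|)^d\ \ (|t|\ge1),\qquad|\chi'(t)|\le\min\{d^2,\ d/\sqrt{1-t^2}\}\ \ (|t|<1).$$

We also use the closedness of finitely generated cones. If a finite linear system has no nonnegative solution, then its residual is bounded away from zero on all nonnegative vectors.

### 5.1 Approximate multipliers

Fix a norm $\|\cdot\|_A$ on the affine functions on each piece $A$, and let $\nabla_A$ be the gradient along $A$. For $z\in A$, the first-order Taylor expansion of (5.1) at $z$ gives, on $A$,
$$R_{A,z}:=f-\sum_{i=1}^m\sigma_i(z)g_i=\sigma_0(z)-\varepsilon+\sum_{i\ge0:\ g_i(z)\ne0}g_i(z)\langle\nabla_A\sigma_i(z),\,\cdot-z\rangle.\tag{5.2}$$

**Lemma 5.1 (estimate on the extended optimal set).** If $z\in\overline Z\cap A$, $|z|\le\rho$, and $\rho\ge1$, then
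$$\|R_{A,z}\|_A\le\sqrt\varepsilon\,(C\rho)^{2\omega+2}.$$

*Proof.* Consider a polynomial vector of degree at most $\omega$ that is bounded by $1$ on a fixed ball of an affine space. By the Chebyshev and Markov inequalities along lines, it and its derivative are bounded by $(C\rho)^\omega$ at points of that space with norm at most $\rho$.

Choose $F$ with $z\in\operatorname{aff}F$, and let $g_i(z)\neq0$. Then $g_i$ is bounded away from zero on a fixed relative ball in $F$, and also on one in $A\cap P$. All terms of (5.1) are nonnegative on $K$. Hence $|\varphi_i|\le C\sqrt\varepsilon$ on the first ball and $|\varphi_i|\le C$ on the second. Therefore
$$|\varphi_i(z)|\le\sqrt\varepsilon\,(C\rho)^\omega,\qquad|\nabla_A\sigma_i(z)|\le\sqrt\varepsilon\,(C\rho)^{2\omega}.$$
In (5.2), the factors $g_i(z)$ and $\cdot-z$ are each $O(\rho)$. The estimate follows. ∎

**Lemma 5.2 (estimate at a maximizer).** Fix $z\in Z\cap A$. If $\varepsilon\le\omega^{-2}$, then $\|R_{A,z}\|_A\le C\omega\sqrt\varepsilon$.

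*Proof.* We first bound $\psi'(0)$ for a polynomial $\psi$ of degree at most $\omega$ with $|\psi(t)|\le\sqrt\varepsilon+\sqrt t$ on $[0,1]$. Put
$$\chi(t)=\frac{\psi(t^2)-\psi(0)}t,\qquad M=\max_{[-1,1]}|\chi|.$$
For $1/(8\omega)\le|t|\le1$, we have $|\chi(t)|\le1+2\sqrt\varepsilon/|t|\le17$. For $|t|\le1/(8\omega)$, Bernstein's inequality gives $|\chi'(t)|\le4\omega M$. Since $\chi(0)=0$, we get $|\chi(t)|\le M/2$ there. Thus $M\le17$, and
$$|\psi'(0)|=|\chi'(0)|\le34\omega.$$

Choose finitely many points $z'$ in the relative interior of $A\cap P$ such that the vectors $z'-z$ span the directions of $A$. If $g_i(z)\ne0$, then $g_i$ is positive on each segment $[z,z']$. By (5.1),
$$|\varphi_i(z+t(z'-z))|^2\le C(\varepsilon+t)\qquad(0\le t\le1).$$
Apply the scalar bound to the inner product of $\varphi_i$ with any unit vector. Together with $|\varphi_i(z)|\le C\sqrt\varepsilon$, this gives $|\nabla_A\sigma_i(z)|\le C\omega\sqrt\varepsilon$. Substitute into (5.2). ∎

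### 5.2 The three obstructions

**Proposition 5.3.** The following hold for large $\omega$.

(a) If (C1) fails, then $\varepsilon_\omega\ge c\omega^{-2}$.

(b) If (C2) fails, then $\varepsilon_\omega\ge e^{-C\omega}$.

(c) If (C3) fails, then $\varepsilon_\omega\ge(c/\omega)^{4\omega}$.

*Proof.* Fix $z$ with $\Lambda(z)=\emptyset$. Since $\sigma_i(z)\ge0$, some piece $A$ through $z$ has $\|R_{A,z}\|_A\ge c$. Lemma 5.2 gives (a), and Lemma 5.1 with fixed $\rho$ gives (b).

For (c), the system (3.1) is infeasible. Hence, for every nonnegative vector, one of its equations has a residual of norm at least some constant $c_0\in(0,1]$.

Consider the nonempty affine spaces $X=A\cap\operatorname{aff}F$. Fix a ball $B_0$ centered at the origin that meets each of them and each of their nonempty pairwise intersections. Let $\rho=L\omega$, where $L$ is a large constant chosen below. Suppose that the bound of Lemma 5.1 satisfies
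$$\sqrt\varepsilon\,(C\rho)^{2\omega+2}\le c_0/2.\tag{5.3}$$

Take $z\in X$ with $|z|\le\rho$, and evaluate $R_{A,z}$ at a fixed relative interior point of $A\cap P$. All $g_i$ are nonnegative at that point, and those with $g_i\not\equiv0$ on $A$ are positive. Therefore
$$0\le\sigma_i(z)\le C_3\qquad(z\in X,\ |z|\le\rho,\ i\ge1,\ g_i\not\equiv0\text{ on }A),$$
where $C_3$ depends on neither $L$ nor $\omega$.

For large $L$, each point of $X\cap B_0$ is the center of segments of half-length $\rho/2$ in this region, in every direction of $X$. Bernstein's inequality bounds the derivative of $\sigma_i$ along $X$ at such a point by $4\omega C_3/\rho=4C_3/L$.

A component $D$ of $\overline Z\cap V_i$ is a union of such spaces $X$, linked by intersections that meet $B_0$. Hence $\sigma_i$ varies by $O(1/L)$ on $D\cap B_0$. Let $\lambda_{i,D}\ge0$ be its value at any one point of that set. Comparing with $R_{A,z}$ at a point $z\in X\cap B_0$, we see that this vector satisfies every equation of (3.1) with residual at most $c_0/2+O(1/L)$.

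For a sufficiently large fixed $L$, this contradicts the choice of $c_0$. Thus (5.3) fails, which gives $\varepsilon\ge(c/\omega)^{4\omega}$. ∎

### 5.3 Main theorem

**Theorem 5.4 (the four convergence rates).** Consider problem (2.1) with $K\neq\emptyset$ and $\mathcal Q$ Archimedean. This includes the verification of an affine specification for any ReLU network over a nonempty polytope given by linear constraints. There are constants $c,C>0$, depending on the instance, such that the following hold for all sufficiently large $\omega$.

1. If (C3) holds, then $\varepsilon_\omega=0$.
2. If (C2) holds and (C3) fails, then $(c/\omega)^{4\omega}\le\varepsilon_\omega\le(C/\omega)^{4\omega}$.
3. If (C1) holds and (C2) fails, then $e^{-C\omega}\le\varepsilon_\omega\le e^{-c\omega}$.
4. If (C1) fails, then $c\omega^{-2}\le\varepsilon_\omega\le C\omega^{-2}$.

In particular, some order is tight if and only if (C3) holds. For rational data, the applicable case is decidable. All four cases occur for ReLU networks over boxes.

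*Proof.* The upper bounds are Propositions 4.5, 4.8, 4.3, and 4.2, respectively. The lower bounds are Proposition 5.3. Since $\varepsilon_\omega$ is nonincreasing, no order is tight in cases 2–4. Decidability follows from Proposition 3.2, and Appendix A gives the examples. ∎

If there are only finitely many maximizers, then $\overline Z=Z$ and the three conditions coincide. The hierarchy then either terminates or has gap $\Theta(\omega^{-2})$.

### 5.4 One-layer networks and matching input-sharing graphs

We return to the reduced one-layer problem of [1]. The input box has nonempty interior, each $v_j$ takes both signs on it, and the objective is $\sum_j\alpha_jx_j$ plus an affine function of $u$. Two units are adjacent in the input-sharing graph if they depend on a common input coordinate.

The block-sparse relaxation uses one block for each connected component of this graph. The blocks have disjoint variables, so the certificate of each block equals its part of $f$ up to a constant. The block-sparse gap is therefore the sum of the gaps of the components. Theorem 5.4 applies to every input-sharing graph, and the slowest component determines the rate.

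If two units have proportional pre-activations, the two generators of one are fixed positive multiples of those of the other on all pieces. Merging the units and rewriting the objective changes none of (C1)–(C3). We may thus assume that the hyperplanes $v_j=0$ are distinct. Say that unit $j$ is *split at $z$* if it is active on one piece through $z$ and inactive on another.

**Proposition 5.5 (one hidden layer).** In this setting, (C1) holds if and only if no unit with $\alpha_j>0$ is split at a point of $Z$. Each of (C2) and (C3) holds if and only if no such unit is split at a point of $\overline Z$. In particular, the factorial rate does not occur.

*Proof.* Suppose $j$ is split at $z\in\overline Z$. A piece contains $z$ exactly when its activation pattern agrees with $z$ on the units with $v_k(z)\neq0$. Here $k$ counts as active at $z$ if $x_k(z)=v_k(z)$. These prescribed signs define an open convex subset of the box, and the hyperplane $v_j=0$ cuts it.

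Crossing that hyperplane at a generic point gives two pieces through $z$ that differ only in unit $j$. They contain two points that differ only in the coordinate $x_j$. For $\lambda\in\Lambda(z)$, comparing coefficients of $x_j$ then expresses $-\alpha_j$ as the sum of the multipliers of $x_j$ and $x_j-v_j$. Hence $\Lambda(z)=\emptyset$ if $\alpha_j>0$.

Conversely, suppose all pieces through $z$ have the same pattern $\pi$ on the units with $\alpha_j>0$. Let $E_\pi$ be the affine space defined by the affine equality constraints and by $x_j=v_j$ or $x_j=0$ for these units, according to $\pi$. On $P\cap E_\pi$, lowering each remaining $x_k$ to $\operatorname{ReLU}(v_k)$ gives a point of $K$ and does not decrease the objective. Thus $f\ge0$ on $P\cap E_\pi$.

This polyhedron contains a maximizer, since some piece through $z$ contains an optimal face. Linear programming duality gives $\lambda^\pi\ge0$ with $f=\sum\lambda_i^\pi g_i$ on $E_\pi$. Hence $\lambda^\pi\in\Lambda(z)$.

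Every piece through a point sufficiently near $z$ also contains $z$. So if no unit with $\alpha_j>0$ is split on $\overline Z$, then $\pi$ is locally constant there. Fixing one $\lambda^\pi$ for each $\pi$ gives a coherent choice. ∎

Following [1], call an edge *regular* if, for every value of the shared inputs, the private inputs of each of its units can give that pre-activation either sign.

**Corollary 5.6 (matchings).** Suppose the input-sharing graph is a matching with regular edges of any shared rank. The block-sparse relaxation behaves as follows.

(a) If some $v_j$ with $\alpha_j>0$ vanishes at a maximizer, the gap is $\Theta(\omega^{-2})$.

(b) If every $v_j$ with $\alpha_j>0$ takes finitely many values on $Z$, all nonzero, then some order is tight.

(c) Otherwise, the gap is $e^{-\Theta(\omega)}$.

*Proof.* By regularity, every activation pattern of a component occurs on an open set. Thus $j$ is split at $z$ exactly when $v_j(z)=0$. An affine function has no zero on $\operatorname{aff}F$ exactly when it is a nonzero constant on $F$. Apply Proposition 5.5 and Theorem 5.4 to each component. ∎

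## 6 Conclusion and Future Work

We have classified the convergence of the standard SOS hierarchy for ReLU network verification with linear specifications and polytopal inputs. The rate is determined by the existence and coherence of linear multipliers on the optimal faces and their affine hulls. The same classification governs the relaxation formed from the connected components of an input-sharing graph, including forests, graphs with cycles, and edges of higher shared rank.

The result is asymptotic. It gives no explicit bound on the first tight order in case 1, and it does not identify the base of the exponential in case 3. Hierarchies with overlapping blocks, additional nonlinear cuts, or ellipsoidal input sets are outside its scope. It would be interesting to know which of them also admit only finitely many rates.

## Appendix A Concrete Examples Illustrating the Four Rates

### A.1 Finite and geometric convergence on a regular rank-one edge

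The appendix of [1] considers $u\in[-1,1]^4$ and
$$v_1=\tfrac12u_1+u_2,\qquad v_2=-\tfrac12u_1+u_3,\qquad v_3=u_4,\qquad v_4=u_2+2.$$
Unit 4 is always active. Units 1 and 2 form a regular rank-one edge, and unit 3 is isolated.

With the output weights $(1,2,-1,1)$ used there, every maximizer has $(v_1,v_2)=(\frac12,\frac32)$. Corollary 5.6(b) applies, in agreement with the computation in [1].

Now take the output weights $(1,-1,-1,-1)$. The reduced objective is
$$x_1-x_2-x_3-u_2-2.$$
The structural hypotheses of [1] are unchanged. Its reduced-objective condition also holds, because the only input term is a multiple of the private term $u_2$ of unit 1.

Since $x_1-u_2=\max\{u_1/2,-u_2\}\le1$, the maximum is $\gamma^*=-1$. It is attained at all points $(t,-1,-1,-1)$ with $|t|\le1$. Every maximizer has $u_2=-1$, so the values of $v_1$ on $Z$ fill $[-\frac32,-\frac12]$. By Corollary 5.6(c), the gap is $e^{-\Theta(\omega)}$, and no order is tight.

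This contradicts the main theorem of [1]. The step that fails is the assertion that every valid affine inequality for one unit over a rectangle has an order-2 certificate. The inequality $x_1\le1+u_2$ has no certificate of any order, and the obstruction lies at the infeasible input $(u_1,u_2)=(2,-1)$. The results of [2] for boxes concern diagonal weight matrices and are not contradicted by this example.

### A.2 Geometric convergence on an open set of weights

On $[-1,1]^2$, let $v_1=4u_1+u_2+2$ and $v_2=4u_1$, and maximize $x_2-2x_1$. Since $v_1>v_2$ on the box, the activation patterns are $(0,0)$, $(1,0)$, and $(1,1)$.

The maximizers are the points with $v_1\le0$, so $\overline Z$ is the plane $x=0$. Unit 2 is not split on $Z$, because $v_2<0$ there. It is split at the point $u=(0,-2)$ of $\overline Z$, which lies on all three pieces. By Proposition 5.5, the gap is $e^{-\Theta(\omega)}$.

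This argument persists under small perturbations of all weights and biases. Finite convergence therefore fails on an open set of networks with two units.

### A.3 Inverse-square convergence with one unit

On $[0,1]^2$, let $v=u_1-u_2$, and maximize $x-u_1=-\min\{u_1,u_2\}$. The origin is a maximizer with $v=0$. By Corollary 5.6(a), the gap is $\Theta(\omega^{-2})$.

### A.4 Factorial convergence with two hidden layers

Take inputs $t\in[-1,1]$ and $p,q\in[0,3]$, and let
$$v_1=p-2+t,\qquad v_2=p-2-t,\qquad v_3=q-p+x_1-x_2.$$
Maximize $x_1-x_3-2p-q$. Since $x_1\le p$ on $K$, we have $\gamma^*=0$. The set $Z$ is the segment $p=q=0$, $x=0$, and $\overline Z$ is the line through it, which we parametrize by $t$. All eight activation patterns occur on open sets near $(t,p,q)=(0,2,2)$.

Consider the two identities
$$f=2p+q+x_3-x_1=p+2q+(x_3-v_3)-x_2.$$
At a point of $\overline Z$ with $t\ne2$, all pieces through it have $x_1\equiv0$, so the first identity gives a local multiplier. If $t\ne-2$, they have $x_2\equiv0$, and the second identity gives one. Hence (C2) holds.

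The piece on which all units are inactive contains $\overline Z$. Therefore a local multiplier can use only the generators that vanish on $Z$, namely $p,q,x_1,x_2,x_3$, and $x_3-v_3$. Let $\mu$ be the multiplier of $x_3-v_3$, and let $\lambda_1,\lambda_2$ be those of $x_1,x_2$.

- At $t=2$, the pieces through the point span the hyperplane $x_2=0$. The coefficient of $x_1$ gives $-1=\lambda_1-\mu$, so $\mu\ge1$.
- At $t=-2$, they span the hyperplane $x_1=0$. The coefficient of $x_2$ gives $0=\lambda_2+\mu$, so $\mu=0$.

The generator $x_3-v_3$ is not identically zero on the all-inactive piece. A coherent choice would therefore keep $\mu$ constant along $\overline Z$, so (C3) fails. Theorem 5.4 gives
$$(c/\omega)^{4\omega}\le\varepsilon_\omega\le(C/\omega)^{4\omega}$$
for all sufficiently large $\omega$.
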